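# Batch size selection for confidence regions in high-dimensional MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limiting coverage of the batch means confidence ellipsoid, as a function of the batch size, when the dimension $p$ grows with the run length $n$. The chain need not be Gaussian or reversible, and $p$ may be any fixed fraction, less than one, of the number of batches. For chains whose autocorrelation and mixing occur on a time scale $\tau$, nominal coverage holds exactly when the batch size dominates $\tau\sqrt p$. It therefore requires $n\gg\tau p^{3/2}$, and the mean squared error optimal order $\tau^{2/3}n^{1/3}$ is the only dimension-free order that works up to this limit. Polynomially below the limit, the batch size may be chosen from the same sample by any rule. At the limit, choosing among a slowly growing number of consecutive batch sizes can drive coverage to zero.

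## 1 Introduction

Let $\{X_t\}$ be a Markov chain with invariant distribution $F$, and let $g$ take values in $\mathbb R^p$. A Markov chain Monte Carlo (MCMC) simulation estimates $\theta=\int g\,dF$ by averaging $Y_t=g(X_t)$ over $n$ steps. Write $R(k)=\mathrm{Cov}_F(Y_0,Y_k)$ and

$$\Sigma=\sum_{k=-\infty}^{\infty}R(k),\qquad \Gamma=-\sum_{k\ge1}k\,[R(k)+R(k)^T].$$

The Monte Carlo error is usually reported through an ellipsoid built from the batch means (BM) estimator of $\Sigma$, which cuts the run into $a$ batches of size $b$ (Vats et al., 2019).

Liu, Vats and Flegal (2022) study the choice of $b$. They minimize the elementwise mean squared error (MSE), which gives $b\propto n^{1/3}$ as in Song and Schmeiser (1995) and Flegal and Jones (2010), and they estimate the constant from a pilot run. Their motivation is high-dimensional simulation, and their Bayesian examples judge a batch size by the coverage it delivers. Their theory, however, concerns MSE at fixed $p$. They also report better coverage when $b$ is computed from the main sample, and leave the analysis of that case open.

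This paper determines the coverage itself when $p\to\infty$. Our main result is that the ellipsoid of nominal level $1-\alpha$ covers $\theta$ with probability

$$\Phi\left(z_\alpha-\sqrt{\frac{1-p/a}{2p}}\left\{\frac{-\mathrm{tr}(\Sigma^{-1}\Gamma)}{b}+\frac{|v|^2}{n}\right\}\right)+o(1).\tag{1}$$

Here $\Phi$ is the standard normal distribution function, $\Phi(z_\alpha)=1-\alpha$, and $v$ is a long-run skewness vector. The formula gives a necessary and sufficient condition on the batch size and identifies the run length that the ellipsoid needs. It also singles out the cube-root batch size. This contrasts with fixed dimension, where accurate coverage favors bandwidths of larger order than the MSE optimum (Sun et al., 2008; Jirak and Wu, 2026). We then give a positive and a negative result for batch sizes computed from the same sample.

The closest work in MCMC is Pengel et al. (2024), who derive sufficient conditions for high-dimensional output analysis from Gaussian approximations. In general their central limit theorem reaches $p=o(n^{1/2-\epsilon})$ under a one-step minorization and $p=o(n^{1/4-\epsilon})$ otherwise, before $\Sigma$ is estimated. Our results reach $p=o(n^{2/3})$ with $\Sigma$ estimated and show that this is sharp. The hypotheses are not nested: they need only coordinatewise moments and allow polynomial ergodicity, while we need no minorization.

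Hotelling's statistic with dimension proportional to sample size was treated by Bai and Saranadasa (1996) for Gaussian samples and by Pan and Zhou (2011) for data matrices with independent entries. Batch means are dependent across both time and coordinates, and neither term in braces in (1) appears in those settings. Skewness enters the fixed-dimension expansion of Fujikoshi (1997), and a $p^{3/2}$ condition occurs in regression in Portnoy (1985).

Section 2 states the coverage formula and Section 3 applies it to batch size selection. Section 4 gives three examples, and Section 5 discusses what remains open. The proofs of the theorems are in the appendices.

## 2 Batch means confidence ellipsoid

Let $a=\lfloor n/b\rfloor$ and discard the last $n-ab$ draws. Denote the batch means by $\bar Y_1,\dots,\bar Y_a$ and their average by $\bar Y$. Define

$$\dot\Sigma(b)=\frac b{a-1}\sum_{i=1}^a(\bar Y_i-\bar Y)(\bar Y_i-\bar Y)^T,\qquad \mathcal C_b=\left\{\vartheta: ab\,(\bar Y-\vartheta)^T\dot\Sigma(b)^{-1}(\bar Y-\vartheta)\le T^2_\alpha\right\}.$$

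Here $T_\alpha^2$ is the upper $\alpha$ quantile of Hotelling's distribution in dimension $p$ with $a-1$ degrees of freedom, and $\alpha\in(0,1)$ is fixed. Coverage is exactly $1-\alpha$ for i.i.d. Gaussian batch means. We set $\mathcal C_b=\emptyset$ if $\dot\Sigma(b)$ is singular, as it is whenever $p\ge a$.

The chain is stationary on a Polish space and $\Sigma$ is nonsingular. The chain, $g$, $p$ and $b$ may all depend on $n$. For an interval $I$ of integers put $S_I=\Sigma^{-1/2}\sum_{t\in I}(Y_t-\theta)$, and let $S_k=S_{\{1,\dots,k\}}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$ for the Euclidean, operator and $L^r$ norms. Let $\alpha_X(k)$ be the strong mixing coefficient of the chain, and let $\beta_X(k)$ be the total variation distance between the law of $(X_0,X_k)$ and $F\otimes F$.

**Assumption 1.** There are integers $\tau=\tau_n\ge1$, and constants $K_0,K_1,\dots$ not depending on $n$, such that $\alpha_X(k)\le K_0e^{-k/\tau}$ for all $k$, and

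$$\|e^TS_k\|_r\le K_r\sqrt\tau\qquad\text{for all unit vectors } e,\ k\le\tau,\ r=1,2,\dots.$$

Put $N=n/\tau$ and $B=b/\tau$. These are the run length and the batch size in units of $\tau$.

**Assumption 2.** We have $p\to\infty$ and, for a fixed $\delta\in(0,1/2]$,

$$B\ge N^\delta,\qquad \beta_X(b)\le\exp(-N^\delta),\qquad p\le(1-\delta)a.$$

If $\beta_X(k)\le N^Ke^{-k/\tau}$ for some constant $K$, the second inequality follows from the first after halving $\delta$. Thus the total variation bound may carry a prefactor polynomial in $p$.

Two features of the chain govern coverage:

$$\gamma=-\frac1p\,\mathrm{tr}(\Sigma^{-1}\Gamma),\qquad v=\lim_{k\to\infty}\frac1k\,\mathrm E\big[\,|S_k|^2S_k\big].$$

The vector $v$ is a long-run version of the skewness vector of Móri et al. (1994). Lemma 1 shows that $|\gamma|=O(\tau)$ and $|v|^2=O(p^2\tau)$. Section 4 shows that both terms matter.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that either $p=o(B^3)$ or $\liminf\gamma/\tau>0$. Then*

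$$\mathrm P(\theta\in\mathcal C_b)=\Phi\left(z_\alpha-\sqrt{\frac{1-p/a}{2p}}\left\{\frac{p\gamma}b+\frac{|v|^2}n\right\}\right)+o(1).$$

The condition $\liminf\gamma/\tau>0$ says that a typical direction is positively autocorrelated on the scale $\tau$. Under it, the formula covers every batch size allowed by Assumption 2. This includes $p/a\to y\in(0,1)$, where $\dot\Sigma(b)$ is inconsistent in operator norm even for independent Gaussian draws.

## 3 Choosing the batch size

### 3.1 Cube-root batch sizes

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\liminf\gamma/\tau>0$.*

*(a) Coverage tends to $1-\alpha$ if and only if $b/(\tau\sqrt p)\to\infty$. It tends to zero if and only if $b/(\tau\sqrt p)\to0$.*

*(b) Coverage can tend to $1-\alpha$ only if $n/(\tau p^{3/2})\to\infty$. If $n/(\tau p^{3/2})\to0$, it tends to zero.*

*(c) If $b\asymp\tau^{2/3}n^{1/3}$, coverage tends to $1-\alpha$ whenever $n/(\tau p^{3/2})\to\infty$.*

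*Proof.* Since $|v|^2/n=O(p^2\tau/n)=O(p/B)$, the quantity subtracted from $z_\alpha$ in Theorem 1 is of exact order $\sqrt p/B$. This gives (a). Part (b) follows from $N/p^{3/2}\ge B/\sqrt p$. In (c), $B/\sqrt p\asymp(N/p^{3/2})^{1/3}$. ∎

No other order that ignores the dimension has property (c). If $B=o(N^{1/3})$, part (a) shows failure at $p=\lceil B^2\rceil$. If $B/N^{1/3}\to\infty$, then $\dot\Sigma(b)$ is singular at $p=a$. Both dimensions are $o(N^{2/3})$. In particular, for bounded $\tau$, the common choice $b=\lfloor n^{1/2}\rfloor$ stops at $p\approx n^{1/2}$.

For BM, the batch size targeted by Liu et al. (2022) is $(n\sum_i\Gamma_{ii}^2/\sum_i\Sigma_{ii}^2)^{1/3}$. It has the order in (c) whenever $-\Gamma\succeq c\tau\Sigma$ for a constant $c>0$.

### 3.2 Batch sizes computed from the same sample

Slightly inside the window $\tau\sqrt p\ll b\ll n/p$, all the ellipsoids cover $\theta$ together or miss it together.

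**Theorem 2.** *Let Assumption 1 hold and fix $\eta>0$. Let $\mathcal B_n$ be a nonempty set of batch sizes that satisfy Assumption 2 with a common $\delta$, and also*

$$n^\eta\,\tau\sqrt p\le b\le n^{1-\eta}/p.$$

*Then $\mathrm P(\theta\in\bigcap_{b\in\mathcal B_n}\mathcal C_b)$ and $\mathrm P(\theta\in\bigcup_{b\in\mathcal B_n}\mathcal C_b)$ both tend to $1-\alpha$. Hence $\mathrm P(\theta\in\mathcal C_{\hat b})\to1-\alpha$ for every random $\hat b$ with $\mathrm P(\hat b\in\mathcal B_n)\to1$.*

For bounded $\tau$ and $p\le n^{2/3-4\eta}$, the displayed window eventually contains $\lfloor\hat c\,n^{1/3}\rfloor$ whenever $n^{-\eta/2}\le\hat c\le n^{\eta/2}$. The estimate $\hat c$ needs neither consistency nor a separate pilot run.

For spectral variance estimators in fixed dimension, a sufficiently accurate random bandwidth behaves like its deterministic target (Andrews, 1991). At the edge of the window, this principle fails for BM.

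**Theorem 3.** *Let the $Y_t$ be i.i.d. $N_p(\theta,\Sigma)$. Suppose $b\to\infty$, $b=o(\sqrt n)$ and $pb/n\to y\in(0,1/3)$. Let $k_n\to\infty$ arbitrarily slowly. There is a random $\hat b\in\{b,\dots,b+k_n\}$ with $\mathrm P(\theta\in\mathcal C_{\hat b})\to0$, and another with $\mathrm P(\theta\in\mathcal C_{\hat b})\to1$.*

When $k_n=o(b)$, each of these ellipsoids has exact coverage $1-\alpha$. The failure arises because increasing $b$ by one moves almost all batch boundaries. The univariate BM estimators at $b$ and $b+1$ have limiting correlation $2/3$.

## 4 Examples

### 4.1 Vector autoregression

Let $X_t=\Psi X_{t-1}+\epsilon_t$ with $\epsilon_t\sim N_p(0,I)$ and $g(x)=x$. Suppose $\Psi$ is symmetric with eigenvalues $\psi_j\in[0,e^{-1/\tau}]$.

The maximal correlation at lag $k$ is at most $e^{-k/\tau}$, and $S_k$ is Gaussian with variance at most $kI$. So Assumption 1 holds. Pinsker's inequality gives $\beta_X(k)\le C\sqrt p\,e^{-k/\tau}$ for $k\ge\tau$. Here

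$$v=0,\qquad \gamma=\frac1p\sum_{j=1}^p\frac{2\psi_j}{1-\psi_j^2}.$$

For $\Psi=e^{-1/\tau}I$ we have $\gamma\asymp\tau$, so Corollary 1 applies for any growth of $\tau$.

### 4.2 Log-concave posteriors

Let $F$ be log-concave, as in Bayesian logistic regression with a Gaussian prior, and let $g(x)=x$. Suppose the sampler is reversible, with nonnegative spectrum and spectral gap at least $1/\tau$. Suppose also that $\Sigma\succeq c\tau R(0)$, which is automatic for bounded $\tau$.

Assumption 1 then follows from the moment equivalence for log-concave laws (Borell, 1974). The condition on $\beta_X(b)$ must be checked for the sampler at hand.

For $e\ne0$, let $m$ be the spectral measure of $e^T(g-\theta)$ and put $\sigma(x)=(1+x)/(1-x)$. Then $e^T\Sigma e=\int\sigma\,dm$ and $-e^T\Gamma e=\frac12\int(\sigma^2-1)\,dm$. Jensen's inequality gives $-\Gamma\succeq\frac12(c\tau-1)\Sigma$. Hence $\gamma\asymp\tau$ when $\tau\ge2/c$.

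### 4.3 A hierarchical target

Let $Y=(\xi,\sqrt{1+\xi/2}\,W)$, where $\xi=\pm1$ is a fair sign and $W\sim N_{p-1}(0,I)$ is independent of it. One coordinate thus sets the scale of all the others. With independent sampling, $\tau=1$, $\gamma=0$ and $|v|=(p-1)/2$.

If $p\sim hn^{2/3}$, $b\asymp n^{1/3}$ and $p/a\to y<1$, coverage tends to

$$\Phi\Big(z_\alpha-h^{3/2}\sqrt{(1-y)/32}\Big).$$

Skewness therefore causes undercoverage at the same order of dimension as autocorrelation, even when $\dot\Sigma(b)$ is unbiased.

## 5 Discussion

In high dimension, a batch must be longer than $\tau\sqrt p$ and there must be more batches than coordinates. These requirements meet at the cube-root batch size. This justifies the order recommended by Liu et al. (2022) in terms of coverage, and shows how far in dimension it can be trusted.

Stationarity is a mild restriction, since a starting law within total variation distance $\epsilon$ of $F$ changes each probability above by at most $\epsilon$. The other restrictions are more substantial. We do not treat overlapping or flat-top estimators, polynomial mixing, batches shorter than $\tau N^\delta$, or the case $p/a\to1$. The lower bounds concern the ellipsoid $\mathcal C_b$ and do not apply to all possible confidence regions.

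## Appendix A: Proof of Theorem 1

By affine invariance, take $\theta=0$ and $\Sigma=I$. Let $Z_i$ be the $i$th batch sum multiplied by $(\mathrm{Var}\,S_b)^{-1/2}$, and define

$$Q_b=\Big(\sum_iZ_i\Big)^T\Big(\sum_iZ_iZ_i^T\Big)^{-1}\Big(\sum_iZ_i\Big)\in[0,a].$$

Set $Q_b=a$ if the inverse does not exist. Throughout the appendices,

$$y=\frac pa,\quad \rho=1-y,\quad \kappa=\frac1{\sqrt p}+\frac1{\sqrt B},\quad \mu=y\kappa,\quad \nu=\frac{\sqrt p+p/B}a,\quad \Delta=\rho\Big(\frac{p\gamma}b+\frac{|v|^2}n\Big).$$

We use the following inequalities without comment:

$$\sqrt p/a\le\nu\le\mu\le\kappa,\qquad a^{-1/2}\le\kappa\le2p^{-\delta/2},\qquad \nu\le2p^{-\delta},\qquad \mu^2\le2\nu.$$

For a random scalar or vector, $U=O_*(\sigma)$ means $\|\,|U|\,\|_r\le C_r\sigma$ for every $r$. Constants may depend on $\delta$ and the $K_r$. They are uniform in $n$, $b$, indices and unit vectors.

**Theorem 4.** *Under Assumptions 1 and 2,*

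$$\mathrm EQ_b=p+\Delta+O\big(\kappa(\sqrt p+p/B)\big),\qquad Q_b-\mathrm EQ_b=O_*(\sqrt p).$$

*If also $p=o(B^3)$, then $(Q_b-p-\Delta)/\sqrt{2p\rho}$ converges in law to $N(0,1)$.*

Theorem 4 is proved in Appendix C.

*Proof of Theorem 1.* By the Sherman–Morrison formula, Hotelling's statistic equals $(a-1)Q_b/(a-Q_b)$. Thus $\theta\in\mathcal C_b$ exactly when $Q_b\le c_b$, where $c_b/a$ is the upper $\alpha$ quantile of $\mathrm{Beta}(p/2,(a-p)/2)$. The normal approximation to this beta law gives

$$c_b=p+z_\alpha\sqrt{2p\rho}+o(\sqrt p).\tag{2}$$

If $p=o(B^3)$, the result follows from Theorem 4.

Now suppose $\liminf\gamma/\tau>0$. Passing to subsequences, we may assume that $\sqrt p/B$ is bounded or tends to infinity. In the first case $p=o(B^3)$. In the second, $\Delta\ge cp/B\gg\sqrt p$ and $Q_b-p=\Delta(1+o_P(1))$, so both sides of the formula tend to zero. ∎

## Appendix B: Preliminaries

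### B.1 Moments of batch sums

**Lemma 1.** *Let Assumption 1 hold. Let $I,I'$ be disjoint intervals of at most $L\ge\tau$ integers, let $A$ be deterministic with $\|A\|\le1$, and let $e,e_1,e_2,e_3$ be unit vectors.*

*(a) $e^TS_I=O_*(\sqrt L)$.*

*(b) If $I_1,I_2,I_3\in\{I,I'\}$, then $\mathrm E\prod_je_j^TS_{I_j}=O(L\sqrt\tau)$. It is $O(\tau^{3/2})$ if both intervals occur.*

*(c) $S_I^TAS_{I'}=O_*(L\sqrt p+\tau p)$.*

*(d) $S_I^TAS_I-\mathrm E[S_I^TAS_I]=O_*(L\sqrt p+p\sqrt{\tau L})$.*

*(e) Put $\Gamma_+=\sum_{k\ge1}kR(k)$. In operator norm, $\Gamma_+=O(\tau)$, $\mathrm{Var}\,S_k=kI+O(\tau)$, and $\mathrm E[S_{(-b,0]}S_{(0,b]}^T]=\Gamma_++O(\tau e^{-cB})$.*

*(f) The limit $v$ exists, $|v|=O(p\sqrt\tau)$, and $\mathrm E[|S_k|^2S_k]=kv+O(p\tau^{3/2})$.*

*Proof.* Davydov's (1968) inequality gives $|\mathrm{Cov}(U,U')|\le C\alpha_X(d)^{1/2}\|U\|_4\|U'\|_4$ when $U$ and $U'$ are functions of the chain before and after a time gap $d$.

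Cut time into consecutive cells, all but boundedly many of length at least $\tau$. If $U_k=O_*(1)$ is a function of the chain on cell $j_k$, then

$$|\mathrm{cum}(U_1,\dots,U_r)|\le C_r\exp\{-c_r(\max_k j_k-\min_k j_k)\}.\tag{3}$$

To see this, split the variables at the largest gap between their cells. Making the two groups independent kills the cumulant, and Davydov's inequality bounds the resulting change in each mixed moment.

By (3), a centered sum of $M$ such variables, one per cell, has all cumulants $O(M)$. It is therefore $O_*(\sqrt M)$. Using cells of length $\tau$, with at most one shorter cell per interval, gives (a). Summing (3) with $r=3$ gives (b).

For (e), note that $\Gamma_+$ is the total covariance between the half-lines $(-\infty,0]$ and $(0,\infty)$. Also $kI-\mathrm{Var}\,S_k=D+D^T$, where $D$ is the total covariance between $(-k,0]$ and $(0,\infty)$. Now sum (3) with $r=2$.

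For (f), let $v_k=\mathrm E[|S_k|^2S_k]$. Part (b) gives $|v_{k+l}-v_k-v_l|\le Cp\tau^{3/2}$. Hence $v_k/k$ converges and $|v_k-kv|\le Cp\tau^{3/2}$. Taking $k=\tau$ bounds $|v|$.

For (c), first let $I,I'$ be at distance $d$. For even $r$, expand $(S_I^TAS_{I'})^r$ into $p^r$ products using the singular value decomposition of $A$. Making the two sums independent changes the mean of each product by at most $CL^re^{-d/(2\tau)}$. Under independence, $S_I^TAS_{I'}=O_*(L\sqrt p)$ by (a). Therefore

$$\|S_I^TAS_{I'}\|_r\le C_rL\big(\sqrt p+p\,e^{-d/(2r\tau)}\big).\tag{4}$$

In general, let $I_j$ and $I_j'$ be the parts of $I$ and $I'$ within $2^j\tau$ steps of their facing ends. The bilinear form on $(I_0,I_0')$ is $O_*(\tau p)$. Passing from level $j$ to $j+1$ adds two forms on intervals of length at most $2^{j+1}\tau$ at distance at least $2^j\tau$. Summing (4) over the $j$ with $2^j\tau\le L$ gives (c).

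For (d), cut $I$ into $M\le2L/\tau$ cells and group them dyadically. The centered within-cell terms sum to $O_*(\tau p\sqrt M)$. At level $j$ there are at most $M2^{-j}$ pairs of sibling blocks. By (c) and (3), their centered cross terms sum to $O_*\big(\sqrt{M2^{-j}}\,(2^j\tau\sqrt p+\tau p)\big)$. Now sum over $j\le\log_2M$. ∎

### B.2 Reduction to 1-dependent batches

The next lemma is a Markov chain variant of the coupling of Berbee (1979). It needs no gaps between batches.

**Lemma 2.** *There are i.i.d. $\varepsilon_0,\dots,\varepsilon_a$ and a function $H$ such that each $\tilde Z_i=H(\varepsilon_{i-1},\varepsilon_i)$ has the law of $Z_1$. Moreover, the laws of $(\tilde Z_i)_{i\le a}$ and $(Z_i)_{i\le a}$ are within $a\beta_X(b)$ in total variation.*

*Proof.* Let $\varepsilon_i$ consist of a draw $x_i\sim F$ and independent auxiliary randomness. Use a maximal coupling to turn $(x_{i-1},x_i)$ into a pair with the law of $(X_0,X_b)$, leaving it unchanged with probability $1-\beta_X(b)$. Draw $\tilde Z_i$ from the conditional law of $Z_1$ given this pair.

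Write the common part of the two pair laws as $r(x,x')F(dx)F(dx')$. On the event that no pair changes, $(x_0,\dots,x_a)$ has subprobability law $\prod_ir(x_{i-1},x_i)\prod_iF(dx_i)$. This measure has mass at least $1-a\beta_X(b)$ and is dominated by the law of $(X_0,X_b,\dots,X_{ab})$. Given these states, the true batches are independent, with the conditional laws used above. ∎

Since $a\beta_X(b)\le N\exp(-N^\delta)$, the means and $L^r$ norms of variables that are $O_*(N^C)$ in both models agree up to an error smaller than any power of $N^{-1}$. We therefore work with the $\tilde Z_i$ and drop the tildes.

Put $\Lambda=\mathrm E[Z_1Z_2^T]$ and $\bar v=\mathrm E[|Z_1|^2Z_1]$. Lemma 1 yields the following facts.

- **(P1)** $\mathrm EZ_1=0$, $\mathrm{Var}\,Z_1=I$, and $e^TZ_1=O_*(1)$.
- **(P2)** $\|\Lambda\|=O(1/B)$. Third moments of unit linear functionals of $Z_1$ and $Z_2$ are $O(B^{-1/2})$, and are $O(B^{-3/2})$ if both batches occur.
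- **(P3)** For deterministic $A$, $Z_1^TAZ_1=\mathrm{tr}A+O_*(a\mu\|A\|)$ and $Z_1^TAZ_2=O_*(a\nu\|A\|)$.
- **(P4)** $\rho\,(2\,\mathrm{tr}\Lambda+|\bar v|^2/a)=\Delta+O(\kappa p/B)$.

For (P4), use $2\,\mathrm{tr}\Lambda=p\gamma/b+O(p/B^2)$ and $\bar v=v/\sqrt b+O(pB^{-3/2})$.

We also need a concentration bound. Let $U$ be a function of $\varepsilon_0,\dots,\varepsilon_a$ with values in a Euclidean space. Suppose that for each $i$, it is within $O_*(\sigma)$ of a function not involving $\varepsilon_i$. Its martingale differences are then $O_*(\sigma)$. Burkholder's (1988) inequality for Hilbert space martingales gives $\|\sum d_i\|_r\le(r-1)(\sum\|d_i\|_r^2)^{1/2}$ for $r\ge2$. Hence

$$U-\mathrm EU=O_*(\sigma\sqrt a).\tag{5}$$

In each application, we remove $\varepsilon_i$ by deleting batches $i$ and $i+1$.

### B.3 Leaving out batches

We adapt the leave-one-out method of random matrix theory (Bai and Silverstein, 2010). Let $[i]=\{i-1,i,i+1\}\cap\{1,\dots,a\}$. Then $Z_i$ is independent of the batches outside $[i]$.

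The letters $J,J'$ denote index sets of bounded size, and constants may depend on that bound. Put $V_J=\sum_{i\notin J}Z_iZ_i^T$.

Call an event *negligible* if its probability is $O(a^{-r})$ for every $r$. All variables below are $O_*(a^C)$, and all error bounds are at least $a^{-C}$. Identities that hold off a negligible event may therefore be used freely.

For $G_J=(V_J+\zeta I)^{-1}$, $J\subset J'$ and $i\notin J$, we have

$$G_J=G_{J'}-\sum_{l\in J'\setminus J}G_{J'}Z_lZ_l^TG_J,\qquad G_JZ_i=\frac{G_{J\cup\{i\}}Z_i}{1+Z_i^TG_{J\cup\{i\}}Z_i}.\tag{6}$$

**Lemma 3.** *Let $p\le a$ and $\zeta\ge0$. Suppose $G_J$ depends only on batches outside $J$, satisfies $0\preceq G_J\preceq(C/a)I$, and equals $(V_J+\zeta I)^{-1}$ off a negligible event.*

*(a) If $i\ne j$, then $Z_i^TG_JZ_j=O_*(\nu)$.*

*(b) If $i,j\in J\subset J'$, then $Z_i^TG_JZ_j=Z_i^TG_{J'}Z_j+O_*(\nu^2)$. Also $Z_i^TG_JZ_i=\mathrm{tr}\,G_\emptyset+O_*(\mu)$ and $\mathrm{tr}\,G_J=\mathrm{tr}\,G_\emptyset+O_*(p/a^2)$.*

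*(c) Let $x=O_*(\sigma)$ be a random vector with $Z_i^TG_Jx=O_*(\sigma/a)$ whenever $J\supset[i]$. Then the same bound holds for all $i$ and $J$.*

*Proof.* (a) First let $J\supset[i]$. If $|i-j|\ge2$, then $Z_i$ is independent of $G_JZ_j=O_*(\sqrt p/a)$, and (P1) applies.

If $|i-j|=1$, put $J'=J\cup[j]$. Then $Z_i^TG_{J'}Z_j=O_*(\nu)$ by (P3). The correction in (6) is at most one term $(Z_i^TG_{J'}Z_l)(Z_l^TG_JZ_j)$ with $|l-i|=2$. This is $O_*(\nu)O_*(1)$ by the previous case.

For general $J$, the second identity in (6) lets us assume $i\in J$. Apply the first identity with $J'=J\cup[i]$. Every resulting term contains a factor already shown to be $O_*(\nu)$, and any other factor is $O_*(1)$.

(b) The first claim follows from (6) and (a), and the last follows by taking traces in (6). For the middle claim, pass to $J\cup[i]$ and use (P3).

(c) We show by induction on $k$ that, for all $i$ and $J$,

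$$Z_i^TG_Jx=O_*\big((1+\nu^k\sqrt p)\,\sigma/a\big).$$

The case $k=0$ follows from Cauchy–Schwarz. For the induction step we may assume $i\in J$. With $J'=J\cup[i]$,

$$Z_i^TG_Jx=Z_i^TG_{J'}x-\sum_{l\in J'\setminus J}(Z_i^TG_{J'}Z_l)(Z_l^TG_Jx).$$

The hypothesis bounds the first term, and (a) gains a factor $\nu$ in the sum. Finally, $\nu^k\sqrt p=O(1)$ once $k\ge1/(2\delta)$. ∎

### B.4 The least eigenvalue

For independent vectors, bounds of the following kind with $p/a$ close to one were obtained by Yaskov (2016).

**Lemma 4.** *There is $c_0>0$ such that, for each $J$, we have $V_J\succeq c_0aI$ off a negligible event.*

*Proof.* We use the small-ball inequality of Mendelson (2015), in the form of Tropp (2015, Proposition 5.1). Let $U_1,\dots,U_M$ be i.i.d., with $\mathrm P(|e^TU_1|\ge1/2)\ge q$ for all $e$ in a set $\mathcal T$. Let $W=\mathrm E\sup_{e\in\mathcal T}M^{-1/2}\sum_i\pm e^TU_i$, with independent fair signs. Then, with probability at least $1-e^{-q^2M/8}$,

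$$\inf_{e\in\mathcal T}\Big\{\sum_i(e^TU_i)^2\Big\}^{1/2}\ge\frac{q\sqrt M}8-2W.$$

Take the $U_i$ to be $M\ge\delta a/3$ pairwise nonadjacent batches outside $J$, all with indices at least $p+2$. They are i.i.d. and independent of $Z_1,\dots,Z_p$. By (P1) and the Paley–Zygmund inequality, a constant $q>0$ works for all unit vectors. Fix $\eta>0$ so small that $W\le3\sqrt{\eta a}$ makes the right side at least $q\sqrt M/16$.

If $p\le\eta a$, take $\mathcal T$ to be the unit sphere. Then $W\le\sqrt p$, and we are done.

Suppose $p>\eta a$. Let $V^\circ=\sum_{i\le p,\,i\notin J}Z_iZ_i^T$ and $T=\mathrm{tr}(V^\circ+\eta^2pI)^{-1}$. Apply Lemma 3 to the first $p$ batches with $\zeta=\eta^2p$; its hypotheses then hold surely. By (6) and part (b),

$$p-\eta^2pT=\sum_{i\le p,\,i\notin J}Z_i^T(V^\circ+\eta^2pI)^{-1}Z_i=\frac{pT}{1+T}+O_*(p\kappa).$$

Thus $\eta^2T\le(1+T)^{-1}+\eta/2$ off a negligible event. Considering $T\le1/\eta$ and $T>1/\eta$ separately gives $\eta^2T\le3\eta/2$. Hence the eigenvectors of $V^\circ$ with eigenvalue at most $\eta^2p$ span a space of dimension at most $2\eta^2pT\le3\eta p$.

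Condition on $Z_1,\dots,Z_p$, and let $\mathcal T$ consist of the unit vectors within distance $\sqrt\eta$ of this space. Then $W\le\sqrt{3\eta p}+\sqrt{\eta p}\le3\sqrt{\eta a}$, so the small-ball inequality handles $\mathcal T$. Every other unit vector satisfies $e^TV^\circ e\ge\eta^3p\ge\eta^4a$. ∎

## Appendix C: Proof of Theorem 4

We derive an approximate differential equation for the characteristic function, in the manner of Tikhomirov (1980) and Lytova and Pastur (2009).

Let $G_J=V_J^{-1}$ if $V_J\succeq c_0aI$, and $G_J=0$ otherwise. By Lemma 4, Lemma 3 applies with $\zeta=0$. Define

$$s_J=\sum_{i\notin J}Z_i,\qquad w_J=G_Js_J,\qquad Q_J=s_J^Tw_J,$$

omitting the subscript when $J=\emptyset$. Then $Q=Q_b$ off a negligible event.

**Step 1: the effect of removing batches.** Summing $Z_i^TGZ_i$ over $i$ gives $p$. By (6) and Lemma 3(b), it follows that

$$\frac1{1+\mathrm{tr}\,G_J}=\rho+O_*(\mu),\qquad \frac1{1+Z_i^TG_JZ_i}=\rho+O_*(\mu)\quad(i\in J).\tag{7}$$

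By (5), $s_J=O_*(\sqrt{ap})$, so $w_J=O_*(\sqrt y)$.

Lemma 3(c) applies to a deterministic unit vector, by independence. It also applies to $x=s_{J_0}$ with $\sigma=\sqrt{ap}$. Indeed, if $J\supset[i]$, then $G_Js_{J_0\cup J}$ is independent of $Z_i$, and $s_{J_0}-s_{J_0\cup J}$ contributes only $O_*(y)$. Hence, for all $i$ and $J$,

$$Z_i^TG_Je=O_*(1/a),\qquad Z_i^Tw_J=O_*(\sqrt y).\tag{8}$$

For $J\subset J'$, the equation $V_Jw_J=s_J$ gives

$$w_J=w_{J'}+\sum_{l\in J'\setminus J}G_{J'}Z_l\,(1-Z_l^Tw_J).\tag{9}$$

Consequently

$$w_J-w_{J'}=O_*(\sqrt p/a),\qquad Z_i^T(w_J-w_{J'})=O_*(\nu)\quad(i\in J).\tag{10}$$

If $i\notin J$ and $J'=J\cup\{i\}$, the Sherman–Morrison formula gives

$$1-Z_i^Tw_J=\frac{1-Z_i^Tw_{J'}}{1+Z_i^TG_{J'}Z_i},\qquad Q_J-Q_{J'}=1-\frac{(1-Z_i^Tw_{J'})^2}{1+Z_i^TG_{J'}Z_i}.\tag{11}$$

Remove the elements of $J$ one at a time, and use (7) and (10). For any $J'\supset J$, with $u_l=Z_l^Tw_{J'}$, this yields

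$$Q-Q_J=\sum_{l\in J}\{y+\rho(2u_l-u_l^2)\}+O_*(\mu)=O_*(\sqrt y).\tag{12}$$

Now (5) proves $Q-\mathrm EQ=O_*(\sqrt p)$.

Let $\lambda$ range over a fixed bounded interval containing zero. Put $f_J=\exp(\mathrm i\lambda Q_J/\sqrt p)$, $f=f_\emptyset$ and $\varphi=\mathrm Ef$. By (12),

$$f_J-f_{J'}=O_*(a^{-1/2}).\tag{13}$$

**Step 2: the weighted mean of $G_J$.** We claim that

$$\big\|\mathrm E[f_JG_J]-\varphi\,(a\rho)^{-1}I\big\|=O(\kappa/a).\tag{14}$$

Let $e,e'$ be unit vectors. By (6), (8) and Lemma 3(a),

$$e^T(G_J-G)e'=O_*(a^{-2}),\qquad e^T(G_{\{i\}}-G_{[i]})Z_i=O_*(\nu/a).$$

Since $I=\sum_iGZ_iZ_i^T$, (6) and (7) give

$$e^Te'=\rho\sum_i(e^TG_{[i]}Z_i)(Z_i^Te')+O_*(\mu).$$

Multiply by $f$, replace $f$ by $f_{[i]}$ in the $i$th term, and integrate out $Z_i$. Then replace $f_{[i]}G_{[i]}$ by $f_JG_J$. The result is $\varphi\,e^Te'=a\rho\,e^T\mathrm E[f_JG_J]e'+O(\kappa)$, which proves (14).

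**Step 3: the skewness term.** For deterministic $0\preceq A\preceq(C/a)I$ and a copy $Z$ of $Z_1$, define

$$m(A)=\mathrm E\Big[\frac Z{1+Z^TAZ}\Big].$$

Expand the reciprocal around $\mathrm{tr}A$ and test against unit vectors. By (P1) and (P3),

$$m(A)=-\frac{\mathrm E[Z\,Z^TAZ]}{(1+\mathrm{tr}A)^2}+O(\mu^2),\qquad |\mathrm E[Z\,Z^TAZ]|\le Ca\mu\|A\|.\tag{15}$$

The second bound holds for every deterministic $A$. If $A\preceq A'\preceq(C/a)I$, then

$$m(A)-m(A')=\mathrm E\Big[\frac{Z\,Z^T(A'-A)Z}{(1+Z^TAZ)(1+Z^TA'Z)}\Big].$$

Replacing the quadratic forms in the denominator by traces costs $O(\mu\,\mathrm{tr}(A'-A))$. After diagonalizing $A'-A$, (P2) bounds what remains by $CB^{-1/2}\mathrm{tr}(A'-A)$. Thus $|m(A)-m(A')|\le C\kappa\,\mathrm{tr}(A'-A)$.

Write $m_J=m(G_J)$. Lemma 3(b) gives $m_J-m_{J'}=O_*(\mu/a)$, and then (5) gives $m_J-\mathrm Em_J=O_*(\mu/\sqrt a)$. Combining (7), (15) and (14) at $\lambda=0$, we obtain

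$$m_J=\bar m+O_*(\kappa\mu),\qquad \bar m=-\rho\,\bar v/a=O(\mu).\tag{16}$$

Apply (8) to the deterministic vector $\mathrm Em_J$, and Cauchy–Schwarz to $m_J-\mathrm Em_J$. This shows that $Z_l^TG_{J'}m_J=O_*(\mu/a)$ for all $l,J,J'$.

Now let $j\notin J$ and $J'=J\cup[j]$. We make three replacements in $f_J\,m_J^TG_JZ_j$.

- Replacing $f_J$ by $f_{J'}$ costs $O_*(\mu a^{-3/2})$.
- Replacing $m_J$ by $m_{J'}$ costs $O_*(\mu\sqrt p/a^2)$.
- After using the second identity in (6), replacing $G_{J\cup\{j\}}$ by $G_{J'}$ costs $O_*(\nu\mu/a)$. This follows from the first identity in (6) and Lemma 3(a, b).

Each cost is $O_*(\kappa\nu/a)$, so

$$f_J\,m_J^TG_JZ_j=f_{J'}\,\frac{m_{J'}^TG_{J'}Z_j}{1+Z_j^TG_{J'}Z_j}+O_*(\kappa\nu/a).$$

Integrating out $Z_j$ turns the main term into $f_{J'}\,m_{J'}^TG_{J'}m_{J'}$. By (14) and (16), its mean is $\varphi|\bar m|^2/(a\rho)+O(\kappa\mu^2/a)$. Summing over $j\notin J$ gives

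$$\mathrm E[f_J\,m_J^Tw_J]=\varphi\,\rho|\bar v|^2/a^2+O(\kappa\nu).\tag{17}$$

**Step 4: the autocorrelation term.** Since $\sum_iZ_i^TGZ_i=p$, (6) gives

$$Q-p=\sum_{i=1}^a\xi_i,\qquad \xi_i=\frac{Z_i^Tw_{\{i\}}}{1+Z_i^TG_{\{i\}}Z_i}.$$

In this step and the next, for a given $i$, let $J=[i]$, $J'=\{l:|l-i|\le2\}$ and $u_l=Z_l^Tw_{J'}$. The batches in $J$ are independent of those outside $J'$.

Expand $w_{\{i\}}$ around $w_J$ by (9). By (7), (10) and (11), $1-Z_l^Tw_{\{i\}}=\rho(1-u_l)+O_*(\mu)$ for $l\in J\setminus\{i\}$. With Lemma 3(a, b), this gives

$$\xi_i=\frac{Z_i^Tw_J}{1+Z_i^TG_JZ_i}+\rho^2\sum_{l\in J\setminus\{i\}}(Z_i^TG_{J'}Z_l)(1-u_l)+O_*(\kappa\nu).$$

Multiply by $f_J$ and take expectations. The first term gives (17).

In the sum, replace $f_J$ by $f_{J'}$ at cost $O(\kappa\nu)$, and condition on the batches outside $J'$. Diagonalizing $G_{J'}$ and using (P2), we see that the part containing $u_l$ contributes $O(yB^{-3/2})=O(\kappa\nu)$. By (14) and $\|\Lambda\|=O(1/B)$, the other part contributes $\varphi\rho\,\mathrm{tr}\Lambda/a+O(\kappa\nu)$ for each neighbor $l$.

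There are $2(a-1)$ ordered pairs of neighbors. Hence (P4) yields

$$\sum_i\mathrm E[\xi_if_{[i]}]=\varphi\Delta+O(a\kappa\nu).\tag{18}$$

At $\lambda=0$ this is the stated formula for $\mathrm EQ$. Since $\Delta=O(p/B)$, it also follows that $Q=p+O_*(p\kappa)$.

**Step 5: the variance term.** Taylor's formula, (12) and (13) give

$$f-f_J=\frac{\mathrm i\lambda}{\sqrt p}\,f_{J'}(Q-Q_J)+O_*(1/a).$$

Also $\xi_i=\rho u_i+O_*(\mu)$. Using (12) again,

$$\xi_i(f-f_J)=\frac{\mathrm i\lambda}{\sqrt p}\,f_{J'}\,\rho u_i\sum_{l\in J}\{y+\rho(2u_l-u_l^2)\}+O_*(\kappa\sqrt p/a).$$

Condition on the batches outside $J'$. Then $u_i$ has mean zero and variance $|w_{J'}|^2$. By (P2), the conditional means of $u_iu_l$ for $l\ne i$, and of $u_iu_l^2$ for all $l\in J$, are $O_*(y\kappa)$. Moreover $|w_{J'}|^2=|w|^2+O_*(y\kappa)$ by (10). Therefore

$$\sum_i\mathrm E[\xi_i(f-f_{[i]})]=\frac{2\mathrm i\lambda}{\sqrt p}\,a\rho^2\,\mathrm E[f|w|^2]+O(\kappa\sqrt p).\tag{19}$$

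To evaluate the right side, use the identity $Q=\sum_i(Z_i^Tw)^2$. By (11), $Z_i^Tw=y+\rho u_i+O_*(\mu)$. Multiplying the identity by $f$ and conditioning as above gives

$$\mathrm E[fQ]=ay^2\varphi+a\rho^2\,\mathrm E[f|w|^2]+O(p\kappa).$$

The left side is $p\varphi+O(p\kappa)$, and $p-ay^2=p\rho$. Hence

$$a\rho^2\,\mathrm E[f|w|^2]=p\rho\,\varphi+O(p\kappa).\tag{20}$$

**Step 6: conclusion.** Equations (18)–(20) show that

$$\mathrm E[(Q-p-\Delta)f]=2\mathrm i\lambda\rho\sqrt p\,\varphi+O\big(\kappa(\sqrt p+p/B)\big).$$

The characteristic function $\psi$ of $(Q-p-\Delta)/\sqrt p$ therefore satisfies

$$\psi'(\lambda)=-2\rho\lambda\psi(\lambda)+O\big(\kappa(1+\sqrt p/B)\big),\qquad\psi(0)=1,$$

uniformly on bounded intervals. If $p=o(B^3)$, the error tends to zero. Then $\psi(\lambda)=e^{-\rho\lambda^2}+o(1)$ uniformly on bounded intervals. Since $\rho\ge\delta$, the normal limit follows. ∎

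## Appendix D: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We compare every $Q_b$ with $Q^*=|S_n|^2/n$, which does not depend on $b$. First work in the model of Lemma 2 for a given $b$.

Let $E_J=\sum_{i\notin J}(Z_iZ_i^T-I)$. By (5), its Frobenius norm is $O_*(p\sqrt a)$. For $i\notin J$ and $J'=J\cup[i]$,

$$E_Js_J-E_{J\cup\{i\}}s_{J\cup\{i\}}=(Z_iZ_i^T-I)s_{J'}+E_{J'}Z_i+O_*(p^{3/2})=O_*(p\sqrt a).$$

Here we used independence and the bound $AZ_i=O_*(\|A\|_F)$ for deterministic $A$, which follows from (P1).

The mean of $E_Js_J$ is a sum of terms $\mathrm E[(Z_iZ_i^T-I)Z_j]$ with $|i-j|\le1$, each of length $O(p)$. So (5) gives $E_Js_J=O_*(ap)$, and

$$w_J-s_J/a=-a^{-1}G_J(E_J-|J|I)s_J=O_*(y).$$

Put $D_J=Q_J-|s_J|^2/a$. By (7), (8), (10) and (11),

$$D_J-D_{J\cup\{i\}}=2Z_i^T(w_{J'}-s_{J'}/a)+O_*(y)=O_*(y).$$

Hence $D_\emptyset-\mathrm ED_\emptyset=O_*(\sqrt{py})$ by (5). This bound transfers to $Q_b-|s|^2/a$ for the original chain.

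For that chain, $|s|^2/a=S_{ab}^T(I+A)S_{ab}/(ab)$ with $\|A\|=O(1/B)$. By Lemma 1(d), the centered contribution of $A$ is $O_*(\sqrt p/B)$. By Lemma 1(a) and Cauchy–Schwarz, $|S_{ab}|^2/(ab)-Q^*=O_*(\sqrt{py})$. Altogether, uniformly over $b\in\mathcal B_n$,

$$(Q_b-\mathrm EQ_b)-(Q^*-\mathrm EQ^*)=O_*\big(\sqrt p\,(\sqrt y+1/B)\big)=O_*(n^{-\eta/2}\sqrt p).$$

By Theorem 4 and Lemma 1(e), both means are $p+o(\sqrt p)$, uniformly in $b$. Markov's inequality with $r>2/\eta$, and a union bound over at most $n$ batch sizes, give

$$\max_{b\in\mathcal B_n}|Q_b-Q^*|=o_P(\sqrt p).$$

Theorem 4, applied to any one sequence $b\in\mathcal B_n$, now shows that $(Q^*-p)/\sqrt{2p}$ is asymptotically standard normal. By (2), $c_b=p+z_\alpha\sqrt{2p}+o(\sqrt p)$ uniformly on $\mathcal B_n$. Both conclusions follow. ∎

*Proof of Theorem 3.* Take $\theta=0$ and $\Sigma=I$. Fix $k$, and for $0\le j\le k$ put $a_j=\lfloor n/(b+j)\rfloor$ and $M_j=\dot\Sigma(b+j)^{-1}$. These are inverse Wishart matrices with $\|M_j\|=O_P(1)$.

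Let $x=S_n/\sqrt n$. For each $j$, the matrix $M_j$, the sum of the retained draws, and the sum of the discarded draws are independent. A second moment calculation given $M_j$ shows that Hotelling's statistic at $b+j$ equals $x^TM_jx+O_P(1)$.

The vector $x$ is independent of $(M_0,\dots,M_k)$, whose joint law is invariant under rotations. Therefore

$$(x^TM_jx)_{j\le k}\overset d=\big(|x|^2(M_j)_{11}\big)_{j\le k}=\Big(\frac{(a_j-1)|x|^2}{\omega^TP_j\omega}\Big)_{j\le k}.$$

Here $\omega\sim N_n(0,I)$ is the first coordinate of the draws. The matrix $P_j$ is the residual projection for regressing its batch means on a constant and on the batch means of the other coordinates. It is independent of $\omega$ and has rank $a_j-p$. It also satisfies $P_j\preceq\Pi_j$, where $\Pi_j$ projects onto the span of the batch indicators.

For $j<l$, summing over the batches $I$ and $I'$ of the two partitions gives

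$$\mathrm{tr}(P_jP_l)\le\mathrm{tr}(\Pi_j\Pi_l)=\sum_{I,I'}\frac{|I\cap I'|^2}{(b+j)(b+l)}.$$

A batch at relative offset $u\in[0,1)$ from the other partition contributes $u^2+(1-u)^2+o(1)$. Successive offsets move by $(l-j)/(b+l)$ modulo one. They equidistribute because $b\to\infty$ and $a/b\to\infty$. So the sum is $(2/3+o(1))a$.

Let $U_j=\{\omega^TP_j\omega-(a_j-p)\}/\sqrt{2(a_j-p)}$. Given the $P_j$, each linear combination of the $U_j$ is a centered Gaussian quadratic form whose matrix has operator norm $O(a^{-1/2})$. Thus the $U_j$ are conditionally jointly asymptotically normal. They have unit variances, and their correlations are at most $r+o(1)$, where $r=2/\{3(1-y)\}<1$.

Expanding the statistic and its critical value shows that, jointly in law, the event $\theta\in\mathcal C_{b+j}$ has the form $U_j\ge W_n+o_P(1)$. Here $W_n$ is a tight sequence that does not depend on $j$ or $k$.

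By Slepian's inequality, the maximum of a Gaussian vector with unit variances and correlations at most $r$ stochastically dominates $\sqrt r\,\zeta+\sqrt{1-r}\max_{j\le k}\zeta_j$, where $\zeta$ and the $\zeta_j$ are independent standard normals. This tends to infinity in probability as $k\to\infty$. By symmetry, the minimum tends to $-\infty$.

Let $n\to\infty$ and then $k\to\infty$. With probability tending to one, some ellipsoid among $\mathcal C_b,\dots,\mathcal C_{b+k_n}$ misses $\theta$ and some other one covers it. Take $\hat b$ to be the first batch size whose ellipsoid misses the fixed point $\theta$, or the first whose ellipsoid covers it, with $\hat b=b$ if there is none. ∎
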